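\documentclass[12pt]{extarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\W}{\mathcal W}
\newcommand{\y}{\mathbf y}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\textbf{Algebraic Degrees of Efficient Quadratic Estimating Equations for Moving Average Processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
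Composite likelihoods for Gaussian MA($q$) models can have far fewer complex critical points than the full likelihood. We study how far this number can be lowered without losing efficiency. We consider unbiased, scale-equivariant estimating equations that are rational in the autocovariances and linear in the sample covariance matrix, a class that includes composite likelihood equations. Fix $q\ge2$ and let $n$ be the length of the series. Equations that are invariant under time reversal, and whose efficiency exceeds a constant $1-\varepsilon_q$ at every invertible process, have at least $cn^{\lfloor q/2\rfloor}$ solutions. The exponent is sharp: we construct such equations with efficiency $1-1/n$ and at most $n^{\lfloor q/2\rfloor}(\log n)^{O(1)}$ solutions. For MA($1$), any fixed efficiency in $(0,1)$ costs a degree of order $\log n$, and the best worst-case efficiency at a fixed degree $d$ has order $n^{-3/(4\lceil d/2\rceil)}$.
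\end{abstract}

\section{Introduction}

Moving average (MA) processes are among the simplest time series models, yet their likelihood equations become harder to solve as the series grows. Their algebraic study was begun in \cite{AP} and continued by Am\'endola and Riffo \cite{AR}. The latter prove that the implicit maximum likelihood (ML) degree of MA($1$) is $2n-3$, and they compute ML degrees for MA($2$) and MA($3$). They also observe that the degree of the pairwise composite likelihood does not depend on $n$. We ask how small the degree can be if the estimator must remain comparable in accuracy to maximum likelihood.

\begin{definition}
For $\gamma=(\gamma_0,\dots,\gamma_q)$ put $f(\omega)=\gamma_0+2\sum_{h=1}^q\gamma_h\cos h\omega$. The \emph{invertible MA($q$) model} $\M$ consists of the real $\gamma$ with $f>0$. Equivalently,
\[
f(\omega)=\sigma^2|\Theta(e^{i\omega})|^2,\qquad \Theta(w)=\prod_{j=1}^q(1-z_jw),\qquad |z_j|<1,
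\]
with $\Theta$ real and $\sigma>0$. For $0<\delta\le1$, the submodel $\M_\delta$ is given by $|z_j|\le e^{-\delta}$.
\end{definition}

We identify $\gamma$ with $f$, write $\int$ for the mean over the circle, and let $T_n(g)$ be the $n\times n$ Toeplitz matrix of Fourier coefficients of $g$. A sample $\y$ of length $n>q$ is centered Gaussian with covariance matrix $\Sigma=\Sigma(\gamma)=T_n(f)$.

\begin{definition}
An \emph{estimating system} consists of a real form $\Delta(\gamma)$ without zeros on $\M$ and symmetric $n\times n$ matrices $A_0(\gamma),\dots,A_q(\gamma)$, such that the entries of each $\Delta A_h$ are real forms of a common degree. Its equations for a symmetric data matrix $S$ are
\begin{equation}\label{eq:system}
\psi_h(\gamma):=\tr\big(A_h(\gamma)(S-\Sigma(\gamma))\big)=0,\qquad h=0,\dots,q,
\end{equation}
where $\gamma\ne0$ and $\Delta(\gamma)\neq0$. The \emph{degree} $\deg$ is the number of isolated complex solutions for $S=\y\y^\top$ with $\y$ generic. The \emph{pooled degree} $\deg^*$ is this number for generic $S$. The system is \emph{reversible} if every $A_h$ commutes with the matrix $J$ that reverses time.
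\end{definition}

The first count is the one used in \cite{AR}. The second corresponds to many independent series, as in \cite{STZ}. Isolated solutions survive a perturbation of $S$, so $\deg\le\deg^*$.

\begin{example}
A composite likelihood \cite{VRF} is a sum of log-likelihoods of linear images $L_i\y$ with constant weights $w_i$. Negative weights allow conditional likelihoods. Its score equations have the form \eqref{eq:system} with
\[
A_h=\sum_iw_iQ_i\frac{\partial\Sigma}{\partial\gamma_h}Q_i,\qquad Q_i=L_i^\top(L_i\Sigma L_i^\top)^{-1}L_i .
\]
The full likelihood and the pairwise likelihood of \cite{AR} give reversible systems.
\end{example}

We measure accuracy by the Godambe information $G=\mathrm E[\nabla\psi]^\top\mathrm{Var}(\psi)^{-1}\mathrm E[\nabla\psi]$ at $S=\y\y^\top$; see \cite{VRF}. The \emph{efficiency} $\eff(\gamma)$ is the largest $\eta$ such that $G$ dominates $\eta$ times the Fisher information. It is zero if $\mathrm{Var}(\psi)$ is singular.

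Davis and Yau \cite{DY} showed that the pairwise likelihood can lose much efficiency for MA($1$). Kobayashi and Wynn \cite{KW} proposed extending the ML degree to other efficient estimators. They lower the polynomial degree of the likelihood equations in curved exponential families by using equations that are nonlinear in the sufficient statistic. Such equations, like one-step corrections, lie outside the class \eqref{eq:system}. Within that class, we know of no earlier lower bound on the degree in terms of efficiency.

Table~\ref{tab} collects our results. Throughout, $k=\lfloor q/2\rfloor$, and $c,C$ are positive constants that may change from line to line. They depend only on $q$ unless stated otherwise. For comparison, B\'ezout's theorem bounds the ML degree by $O(n^q)$.

\begin{table}[h]
\centering\small
\begin{tabular}{|c|l|l|l|}
\hline
Order & Efficiency & Lower bound & Attained $\deg^*$\\ \hline
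$q=1$ & $\eta$ on $\M$ & $\deg\ge c_\eta\log n$ & $C_\eta\log n$\\
$q=2$ & $\eta$ on $\M$ & $\deg^*\ge c_\eta n$ & $n(\log n)^C$\\
$q\ge2$ & $1-\varepsilon_q$ on $\M$ & $\deg\ge cn^k$ if reversible & $n^k(\log n)^C$\\
$q\ge2$ & $1-\varepsilon_q$ on $\M_\delta$ & $\deg^*\ge c\delta^{-k}$ & $\delta^{-k}(\log(1/\delta))^C$\\ \hline
\end{tabular}
\caption{Degrees of efficient estimating systems for large $n$. Here $\eta\in(0,1)$ is fixed and $\varepsilon_q>0$ is a small constant. The last row assumes $\delta\le c$ and $n\ge C/\delta$.}\label{tab}
\end{table}

Section~\ref{sec:tools} expresses efficiency as an angle between subspaces. In Section~\ref{sec:ma1} we find the trade-off between degree and efficiency for MA($1$) (Theorem~\ref{thm:ma1}). Section~\ref{sec:ma2} treats MA($2$) at any level of efficiency (Theorem~\ref{thm:ma2}). Section~\ref{sec:maq} contains the lower bound for all orders (Theorem~\ref{thm:lower}) and the matching construction (Theorem~\ref{thm:upper}).

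\section{Estimating Systems}\label{sec:tools}

We use the Frobenius inner product and norm on matrices, and write $B^\circ$ for the traceless part of $B$. Let $\mathcal L$ be the space of real cosine polynomials of degree at most $q$. For $\gamma\in\M$, a real symmetric $S$ and a bounded real even function $g$, put
\begin{gather*}
X=\Sigma^{-1/2}S\Sigma^{-1/2},\qquad B_g=\Sigma^{-1/2}T_n(g)\Sigma^{-1/2},\\
\B=\{B_g:g\in\mathcal L\},\qquad \W=\operatorname{span}\{\Sigma^{1/2}A_h\Sigma^{1/2}:0\le h\le q\}.
\end{gather*}
Note that $I=B_f\in\B$. Orthogonal projections are denoted by $\Pi$.

\begin{lemma}\label{lem:proj}
We have $\eff(\gamma)=\min_{0\neq B\in\B}\|\Pi_\W B\|^2/\|B\|^2$. Where $\eff(\gamma)\ge\eta>0$, the projection $P$ onto $\B$ with kernel $\W^\perp$ exists, is continuous in $\gamma$, and satisfies
\[
\|P\|_\op\le\eta^{-1/2},\qquad\|P-\Pi_\B\|_\op\le(\eta^{-1}-1)^{1/2}.
\]
For $s\ne0$, the point $s\gamma$ solves \eqref{eq:system} if and only if $PX=sI$.
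\end{lemma}

\begin{proof}
Let $\tilde A_h=\Sigma^{1/2}A_h\Sigma^{1/2}$. Then $\mathrm{Cov}(\psi_h,\psi_l)=2\langle\tilde A_h,\tilde A_l\rangle$, and the expected derivative of $\psi_h$ in the direction $g$ is $-\langle\tilde A_h,B_g\rangle$. So the Godambe and Fisher forms at $g$ are $\frac12\|\Pi_\W B_g\|^2$ and $\frac12\|B_g\|^2$. If the efficiency is positive, then $\dim\W=\dim\B$ and $\eff=\cos^2\theta$ for the largest principal angle $\theta$ between these spaces. The two operator norms are $1/\cos\theta$ and $\tan\theta$. By homogeneity, the equations at $s\gamma$ say that $X-sI\perp\W$.
\end{proof}

Let $m=n+q$, and let $\Gamma$ be the $m\times n$ matrix of multiplication by $\sigma\Theta$ on polynomials of degree less than $n$. Then $\Gamma^\top T_m(b)\Gamma=T_n(bf)$ for every bounded $b$. Hence $V=\Gamma\Sigma^{-1/2}$ has orthonormal columns, and
\begin{equation}\label{eq:compress}
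B_g=V^\top T_m(g/f)V.
\end{equation}

\begin{lemma}\label{lem:toep}
With $b=g/f$, we have
\[
\|B_g\|_\op\le\|b\|_\infty,\qquad\|B_g\|^2\le m\int b^2,\qquad\Big|\tr B_g-m\int b\Big|\le q\|b\|_\infty .
\]
If $g\in\mathcal L$ and $\gamma\in\M_\delta$, then also $\|b\|_\infty^2\le C\delta^{-1}\int b^2$ and $\|B_g\|^2\ge(m-C/\delta)\int b^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:compress}, $B_g$ is a compression of $T_m(b)$ to a subspace of codimension $q$. This gives the first three bounds. In terms of the Fourier coefficients $\hat b_j$, it also gives
\[
\|B_g\|^2\ge\|T_m(b)\|^2-2q\|b\|_\infty^2\ge m\int b^2-2\sum_{j\ge1}j\hat b_j^2-2q\|b\|_\infty^2 .
\]
The sum is the squared Frobenius norm of the Hankel matrix $(\hat b_{i+j+1})_{i,j\ge0}$, whose operator norm is at most $\|b\|_\infty$. For $g\in\mathcal L$, the function $\Theta b$ has no Fourier coefficients above $q$. The Hankel matrix therefore has rank at most $q$, and the sum is at most $q\|b\|_\infty^2$.

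It remains to bound $\|b\|_\infty$. On an arc of length $\delta$ with center $\omega_0$, the function $f$ varies by a bounded factor, since $|(\log f)'|\le C/\delta$. With $t=\tan((\omega-\omega_0)/2)$, the function $(1+t^2)^qg$ is a polynomial in $t$ of degree at most $2q$. So $g(\omega_0)^2$ is at most $C$ times the mean of $g^2$ on the arc, and the same holds for $b$.
\end{proof}

Let $U^*$ be the set of complex $\gamma\ne0$ with $\Delta(\gamma)\ne0$ at which the $A_h$ are linearly independent. Let $U\subset U^*$ be the set on which all their nontrivial linear combinations have rank greater than $2q$. Both are Zariski open cones.

\begin{lemma}\label{lem:generic}
For generic $S$, every solution in $U^*$ is nondegenerate, and no $\gamma\in U^*$ satisfies $\tr(A_hS)=0$ for all $h$. The same holds on $U$ for $S=\y\y^\top$ with $\y$ generic. A point $\gamma\in\M_\delta$ lies in $U^*$ if $\eff(\gamma)>0$, and in $U$ if $n\delta\eff(\gamma)\ge C$.
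\end{lemma}

\begin{proof}
The triples $([\gamma],[t],\y)$ with $\gamma\in U$ and $\sum t_hA_h(\gamma)\y=0$ form a set of dimension at most $2q+n-(2q+1)<n$. So for generic $\y$, the vectors $A_h(\gamma)\y$ are independent at every $\gamma\in U$. In both settings, therefore, $\psi$ and $(\tr A_hS)_h$ are submersions in the data. Their zero sets are smooth and have the dimension of the data space. Generic smoothness of the projection to the data gives nondegeneracy. The second zero set is invariant under scaling $\gamma$, so its projection is not dominant.

Let $\eta=\eff(\gamma)>0$. Then $\dim\W=q+1$, so $\gamma\in U^*$. If $0\ne A\in\W$ has rank $r$ and $B=\Pi_\B A$, then
\[
\|B\|^2=\langle A,B\rangle\le\sqrt{r/\eta}\,\|B\|\,\|B\|_\op .
\]
By Lemma~\ref{lem:toep}, $r\ge c\eta n\delta>4q$ when $\eta n\delta\ge C$. A complex combination of rank at most $2q$ would have real and imaginary parts of rank at most $4q$. Hence $\gamma\in U$.
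\end{proof}

Thus, for generic data, every ray in these sets on which $(PX)^\circ$ vanishes contains an isolated solution. Our lower bounds come from data that force many such zeros, whatever the system.

\section{Model MA($1$)}\label{sec:ma1}

Let $q=1$ and let $n$ be large. Up to scale, $f=t\cos^2(\omega/2)+\sin^2(\omega/2)$ with $t>0$. As in \cite[Section 2]{AR}, we work in the sine basis, in which $J$ and $\Sigma$ are diagonal:
\[
\Sigma=\diag\Big(\frac{t+\mu_j}{1+\mu_j}\Big),\qquad\mu_j=\tan^2\frac{j\pi}{2(n+1)}.
\]
Put $D=\diag(1/(t+\mu_j))$. Then $\B=\operatorname{span}(I,D)$ and $\Sigma^{-1}=I+(1-t)D$. Since $\mu_{n+1-j}=1/\mu_j$, replacing $t$ by $1/t$ reverses and rescales the diagonal of $\Sigma$. This symmetry will reduce our estimates to $t\le1$.

We have $\mu_j\asymp(j/n)^2$ for $j\le(n+1)/2$. For $\mu_1\le l\le1$ and $t\le1$, it follows that
\begin{gather}
\#\{j:\mu_j\le l\}\asymp nl^{1/2},\qquad\sum_{\mu_j>l}(1+\mu_j^{-1})^2\le Cnl^{-3/2},\label{eq:count}\\
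\|D^\circ\|^2\asymp\|D\|^2\asymp n\max(t,\mu_1)^{-3/2}.\label{eq:D}
\end{gather}
For the lower bound on $\|D^\circ\|$, take $l=\max(t,\mu_1)$. At least $cnl^{1/2}$ entries of $D$ are at least $1/(2l)$, and at least $cn$ entries are at most $1/4$.

\begin{theorem}\label{thm:ma1}
Let $q=1$, $n\ge C$, $d\ge1$ and $p=\lceil d/2\rceil$. The following hold with absolute constants.
\begin{enumerate}
\item[i)] Every system with $\deg\le d$ has $\inf_\M\eff\le Cn^{-3/(4p)}$.
\item[ii)] Some reversible system with $\deg^*\le d$ has $\inf_\M\eff\ge cp^{-2}n^{-3/(4p)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\rho=(2\mu_1)^{-1/(4p)}$, so that $\rho^{-3/2}\asymp n^{-3/(4p)}$. Let $t_i=\mu_1\rho^{4i}$ for $0\le i\le p$, and $l_i=\rho t_i$ for $0\le i<p$. Then $t_p=1/2$.

i) Suppose that $\eta=\inf_\M\eff>C\rho^{-3/2}$ with $C$ large. By Lemma~\ref{lem:generic}, $U$ contains white noise, so it omits only finitely many points of $\mathbb P^1$. Divide $\tr(A_1\Sigma)A_0-\tr(A_0\Sigma)A_1$ by a rational function to obtain a matrix $A$ of coprime real binary forms, say of degree $d'$. For generic $\y$, the roots of $\y^\top A\y$ avoid any given finite set. At each root, the vectors $(\y^\top A_h\y)_h$ and $(\tr A_h\Sigma)_h$ are then proportional and nonzero, by Lemma~\ref{lem:generic}. So each root gives a solution. This solution is nondegenerate, so the root is simple. Hence $d'\le d$.

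For real $S$, write $(PX)^\circ=\chi(t)D^\circ$. The matrix $\tilde A=\Sigma^{1/2}A\Sigma^{1/2}$ is a nonzero traceless element of $\W$. Therefore $\langle\tilde A,D^\circ\rangle\ne0$ and $\tr(AS)=\chi(t)\langle\tilde A,D^\circ\rangle$. It follows that $\chi$ changes sign at most $d$ times.

The points $l_i$ and $1/l_i$ cut $(0,\infty)$ into $2p+1$ bands. Give them alternating signs, and let $S$ be the diagonal matrix whose $j$th entry is the sign $\pm1$ of the band containing $\mu_j$. If $t$ lies in a band of sign $\epsilon$, then $X=\epsilon\Sigma^{-1}+E$, where $E$ is supported on the indices outside that band. Thus
\[
(PX)^\circ=\epsilon(1-t)D^\circ+(PE)^\circ .
\]
Take $t=t_i$. By \eqref{eq:count}, the indices below the band contribute at most $Cnl_{i-1}^{1/2}t_i^{-2}$ to $\|E\|^2$, and nothing if $i=0$. Those above it contribute at most $Cnl_i^{-3/2}$ if $i<p$, and at most $Cnl_{p-1}^{1/2}$ if $i=p$. In all cases \eqref{eq:D} gives
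\[
\|E\|^2\le C\rho^{-3/2}\|(1-t)D^\circ\|^2 .
\]
By symmetry, this also holds at $t=1/t_i$. Lemma~\ref{lem:proj} now shows that $\chi(t)$ has the sign of $\epsilon(1-t)$ at the $2p+2$ points $t_0<\dots<t_p<1/t_p<\dots<1/t_0$. These signs alternate, which gives $2p+1>d$ sign changes, a contradiction.

ii) Take $A_0=\Sigma^{-1}$ and $A_1=\Sigma^{-1}K$, where $K=K(t)$ is diagonal and traceless. The second equation involves only $t$, and the first then fixes the scale. By Lemma~\ref{lem:proj},
\begin{equation}\label{eq:K}
\eff=\langle K,D^\circ\rangle^2/(\|K\|^2\|D^\circ\|^2).
\end{equation}
Let $n_i=\#\{j:\mu_j\le l_i\}$, and let $\nu_i\le l_i$ be the mean of $\mu_1,\dots,\mu_{n_i}$. With $E_j$ the $j$th diagonal matrix unit, put
\[
K=\sum_{i=0}^{p-1}n_i^{-1/2}\sum_{j=1}^{n_i}\Big(\frac{t+\mu_j}{t+\nu_i}E_j-\frac{1+t\mu_j}{1+t\nu_i}E_{n+1-j}\Big).
\]
This matrix is traceless, and $\|K\|\le Cp$ because $\mu_j\le C\nu_i$ for $j\le n_i$. The matrix $A_1$ is a combination of $2p$ reciprocals of linear forms with constant coefficients. Hence $\deg^*\le2p-1\le d$. For $t\le1$,
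\[
t\langle K,D\rangle=\sum_i\frac{\sqrt{n_i}\;t(1-\nu_i^2)}{(t+\nu_i)(1+t\nu_i)}\ge c\max_i\sqrt{n_i}\min(1,t/l_i).
\]
Let $l=\max(t,\mu_1)$ and choose $i$ with $l_i/\rho\le l\le2\rho^3l_i$. By \eqref{eq:count}--\eqref{eq:K},
\[
\eff\ge cp^{-2}\min\big((l/l_i)^{3/2},(l_i/l)^{1/2}\big)\ge cp^{-2}\rho^{-3/2}.
\]
The construction is symmetric, so the bound also holds for $t\ge1$.
\end{proof}

\begin{corollary}
Fix $\eta\in(0,1)$. For \emph{MA($1$)}, the least degree of a system with $\eff\ge\eta$ on $\M$ has order $\log n$, with constants depending on $\eta$. The same holds for the pooled degree.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:ma1}\,i). For the upper bound, fix a small $\theta>0$ and group the indices by the value of $\lfloor\theta^{-1}\log\mu_j\rfloor$. There are $O(\theta^{-1}\log n)$ groups. Let $\bar\mu_j$ be the mean of $\mu$ over the group of $j$, and put
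\[
\bar D=\diag\Big(\frac1{t+\bar\mu_j}\Big),\qquad K=\diag\Big(\frac{t+\mu_j}{t+\bar\mu_j}\Big)\bar D^\circ .
\]
Then $K$ is traceless, and the system $(\Sigma^{-1},\Sigma^{-1}K)$ has pooled degree $O(\theta^{-1}\log n)$. Entrywise, $\bar D=(1+O(\theta))D$ and $I-t\bar D=(1+O(\theta))(I-tD)$. Use the first relation and \eqref{eq:D} for $t\le1$, and the second relation and symmetry for $t\ge1$. This gives $\|K-D^\circ\|\le C\theta\|D^\circ\|$, so $\eff\ge1-C\theta^2$.
\end{proof}

\section{Model MA($2$)}\label{sec:ma2}

The root of an MA($1$) process can approach the unit circle only at $\pm1$. A conjugate pair can approach it at any frequency, and this raises the cost of efficiency from logarithmic to linear.

\begin{theorem}\label{thm:ma2}
Let $q=2$ and $n\ge C/\delta$. A system with $\eff\ge\eta>0$ on $\M_\delta$ has $\deg^*\ge\lfloor c\eta^2/\delta\rfloor$. In particular, efficiency $\eta$ on $\M$ requires $\deg^*\ge\lfloor c\eta^2n\rfloor$.
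\end{theorem}

\begin{proof}
Let $K=C/\eta$ with $C$ large, and $w=2K\delta$. We may assume that $2Kw\le1$. Choose $\lfloor1/(2Kw)\rfloor$ adjacent intervals of length $2Kw$ in $[-\frac12,\frac12]$, with midpoints $x_j$. Writing $u=\cos\omega$, take
\[
S=T_n(h),\qquad h(u)=1-2\sum_j\big(1-(u-x_j)^2/w^2\big)_+^3 .
\]
Consider $f=(u-x)^2+\tau^2$ on the rectangles $|x-x_j|\le Kw$, $2\delta\le\tau\le Kw$. Its roots satisfy $\sinh(-\log|z|)\ge\tau$, so $f\in\M_\delta$.

For $g=\alpha+\beta(u-x)$, the map $(\alpha,\beta)\mapsto B_g^\circ$ gives coordinates on the traceless part of $\B$. By Lemma~\ref{lem:toep},
\begin{equation}\label{eq:fit}
\|B_g^\circ\|^2\ge cn\min_s\int(g/f-s)^2\ge cn(\alpha^2\tau^{-3}+\beta^2\tau^{-1}).
\end{equation}
For the last step, restrict to $v=(u-x)/\tau\in[-1,1]$ and use the linear independence of $1$, $1/(1+v^2)$ and $v/(1+v^2)$.

On the edge $\tau=2\delta=w/K$, let $g$ be the tangent line of $h$ at $x$. On the other three edges let $g=1$. Along the boundary, $(\alpha,\beta)$ moves from $(1,0)$ to $(-1,0)$ with $\beta<0$ and returns with $\beta>0$. So it winds once around the origin.

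We compare $h$ with $g$. On the first edge, $|h-g|/f\le C\min(w^{-2},w^{-1}|u-x|^{-1})$, so $\|B_{h-g}\|^2\le Cnw^{-3}$. Also $\alpha^2+w^2\beta^2\ge c$, so \eqref{eq:fit} is at least $cnKw^{-3}$. On the other edges, $f\ge c((u-x)^2+K^2w^2)$ on the support of $h-1$. So $\|B_{h-g}\|^2\le Cnw(Kw)^{-4}$, while \eqref{eq:fit} is at least $cn(Kw)^{-3}$. On the whole boundary we obtain
\[
\|(PX)^\circ-B_g^\circ\|^2\le\eta^{-1}\|B_{h-g}\|^2\le\frac{C}{\eta K}\|B_g^\circ\|^2<\|B_g^\circ\|^2 .
\]
Hence $(PX)^\circ$ has nonzero winding number and vanishes inside each rectangle. This persists for a nearby generic $S$, and Lemma~\ref{lem:generic} gives one isolated solution per rectangle.
\end{proof}

\begin{remark}
Every \emph{MA($2$)} composite likelihood whose pooled degree is bounded in $n$ therefore has worst-case efficiency $O(n^{-1/2})$. This includes the pairwise likelihood of \cite[Section 5]{AR}.
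\end{remark}

\section{Model MA($q$)}\label{sec:maq}

\subsection{The Lower Bound}

A process of order $q$ can have $k$ conjugate pairs of roots near the circle. We exhibit data for which each pair can settle, independently of the others, at any of about $n$ frequencies. For a single series the data have only two nonzero entries. These entries are complex, which is harmless because the degree is a generic count.

\begin{theorem}\label{thm:lower}
For every $q\ge2$ there is $\varepsilon_q>0$ with the following properties.
\begin{enumerate}
\item[i)] If $n\ge C$, every reversible system with $\eff\ge1-\varepsilon_q$ on $\M$ has $\deg\ge cn^k$.
\item[ii)] If $\delta\le c$ and $n\ge C/\delta$, every system with $\eff\ge1-\varepsilon_q$ on $\M_\delta$ has $\deg^*\ge c\delta^{-k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Lambda$ be a large integer, to be fixed in Step 4. Until then, constants do not depend on it. In i), choose $N\in\{\lfloor n/\Lambda\rfloor-1,\lfloor n/\Lambda\rfloor\}$ with $n-N$ odd. In ii), let $N=\lfloor1/\delta\rfloor$. We may assume that $N$ is large and that $R=\lfloor n/(\Lambda N)\rfloor\ge1$. In i) we have $R=1$.

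Index time by $0,\dots,n-1$. Choose $a_1,\dots,a_R$ spaced $\Lambda N$ apart, with the interval $[a_1,a_R+N]$ as central as possible. Its distance from both ends is at least $\Lambda N/3$. With $\alpha=e^{i\pi/3}$, put
\[
\y_r=\alpha\,\mathbf e_{a_r}+\bar\alpha\,\mathbf e_{a_r+N},\qquad S=\re\sum_{r=1}^R\y_r\y_r^\top .
\]
The generating polynomial $Y_r$ of $\y_r$ satisfies $Y_r(e^{i\omega})Y_r(e^{-i\omega})=2\cos N\omega-1=:h(\omega)$.

\emph{Step 1: the boxes.} Fix $k$ disjoint compact intervals in $(0,\pi)$, and choose $\omega_j\in(2\pi/N)\ZZ$ in the $j$th of them. There are at least $cN^k$ choices. For each choice, consider $f=|\Theta|^2$ with the numbers
\[
z_j=\exp\Big(i\omega_j+\frac{i\xi_j-\tau_j}N\Big),\qquad|\xi_j|\le\tfrac12,\quad1\le\tau_j\le2,\qquad j=1,\dots,k,
\]
and their conjugates as reciprocal roots. If $q$ is odd, add $z_0=e^{-\tau_0/N}$ with $1\le\tau_0\le2$, and set $\xi_0=0$. This gives a $q$-dimensional box in $\M_{1/N}$, on which the $q$ numbers $z$ are at mutual distance at least $c$. Points of different boxes are not proportional.

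Let $\partial$ be the derivative in one coordinate of the box, and put $g=\partial f$ and $b=g/f$. Then $|b|\le CN^{-1}\sum_z|1-ze^{i\omega}|^{-1}$. Since also $\int\log f=0$, we have
\begin{equation}\label{eq:b}
\|b\|_\infty\le C,\qquad\int b^2\le C/N,\qquad\int b=0 .
\end{equation}
Moreover, $\hat b_l=-\sum_zz^{l-1}\partial z$ for $l\ge1$. By Vandermonde's determinant, $f$ and its $q$ derivatives form a basis of $\mathcal L$. So $(PX)^\circ=0$ exactly when the $q$ functions
\[
F_\partial=\langle B_{\partial f}^\circ,PX\rangle/(RN)
\]
all vanish.

\emph{Step 2: the limiting function.} For $l\ge0$, the residue theorem gives
\[
\int\frac{\cos l\omega}f=\sum_zz^lC_z,\qquad C_z^{-1}=\prod_{z'}(1-zz')\prod_{z'\ne z}(1-z'/z).
\]
For $z=z_j$, the factor $1-z\bar z$ equals $2\tau_j/N+O(N^{-2})$. The product of the remaining factors is $\prod_{z'\ne z}|\zeta-\zeta'|^2+O(1/N)$, where $\zeta,\zeta'$ are the values of $z,z'$ at $\xi=\tau=0$. Since $z_j^N=e^{i\xi_j-\tau_j}$, we get
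\begin{equation}\label{eq:Phi}
\frac1N\int\frac hf=\Phi+O(1/N),\qquad\Phi=\sum_jc_j\,\frac{2e^{-\tau_j}\cos\xi_j-1}{\tau_j}.
\end{equation}
Here $c_j\in[c,C]$ is constant on the box, and the error bounds also hold for first derivatives. Now
\[
\frac{\partial\Phi}{\partial\xi_j}=-c_j\frac{2e^{-\tau_j}\sin\xi_j}{\tau_j},\qquad
\frac{\partial\Phi}{\partial\tau_j}=c_j\frac{1-2(1+\tau_j)e^{-\tau_j}\cos\xi_j}{\tau_j^2},
\]
and $4e^{-1}\cos\frac12>1>6e^{-2}$. So each $\partial\Phi$ has opposite signs, and absolute value at least $c$, on the two faces belonging to its coordinate.

\emph{Step 3: finite samples.} Let $v_r\in\ell^2(\ZZ)$ be the coefficient sequence of $Y_r(w)/\Theta(1/w)$ on the unit circle. The partial fraction coefficients of $1/\Theta$ are bounded. So the $l$th entry of $v_r$ vanishes for $l>a_r+N$, and otherwise has modulus at most $Ce^{-(a_r+N-l)/N}$. For the Hermitian inner product, this gives
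\begin{equation}\label{eq:v}
|\langle v_r,v_{r'}\rangle|\le CNe^{-\Lambda|r-r'|}.
\end{equation}
Let $v_r'$ be the restriction of $v_r$ to $0\le l<m$. Then $\Gamma^\top v_r'=\y_r$, so $x_r:=\Sigma^{-1/2}\y_r=V^\top v_r'$. Since $X=\re\sum x_rx_r^\top$, we obtain
\begin{equation}\label{eq:X}
\|X\|\le\Big\|\sum_rv_rv_r^\top\Big\|\le C\sqrt R\,N .
\end{equation}

We claim that $\|v_r-Vx_r\|\le C\sqrt Ne^{-\Lambda/3}$. The decay of $v_r$ gives this bound for $v_r-v_r'$. The vector $v_r'-Vx_r$ is the projection of $v_r'$ onto $\ker\Gamma^\top$. This kernel is spanned by the $q$ vectors $(z^{m-1-l})_{0\le l<m}$. Their Gram matrix has diagonal entries at least $cN$ and bounded off-diagonal entries. Their inner products with $v_r'$ are $O(Ne^{-\Lambda/3})$. The claim follows.

By \eqref{eq:compress}, $x_r^\top B_gx_r$ is the bilinear Toeplitz form with symbol $b$, evaluated at $Vx_r$. The same form at $v_r$ equals $\int bh/f=-\partial\int h/f$. The claim, together with \eqref{eq:b}--\eqref{eq:v}, therefore gives
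\[
\langle B_g,X\rangle/(RN)=-\partial\Phi+O(N^{-1}+e^{-\Lambda/3}).
\]

\emph{Step 4: counting solutions.} We have
\[
RN\,F_\partial=\langle B_g,X\rangle-\frac{\tr B_g\,\tr X}n+\langle B_g^\circ,(P-\Pi_\B)X\rangle .
\]
Lemma~\ref{lem:toep} and \eqref{eq:b} give $|\tr B_g|\le C$ and $\|B_g\|\le C\sqrt{\Lambda R}$. With $|\tr X|\le\sqrt n\|X\|$, \eqref{eq:X} and Lemma~\ref{lem:proj}, we conclude that
\[
F_\partial=-\partial\Phi+O\big(N^{-1/2}+e^{-\Lambda/3}+\sqrt{\Lambda\varepsilon_q}\big).
\]
Fix $\Lambda$ large and then $\varepsilon_q$ small. For large $N$, each $F_\partial$ has strictly opposite signs on its two faces. The Poincar\'e--Miranda theorem states that continuous functions with this property have a common zero in the box. The sign conditions persist for all real data near $S$. Since $n/N\ge\Lambda$, all boxes lie in $U$. Taking generic real data near $S$ and applying Lemma~\ref{lem:generic} proves ii).

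In i), the vector $\y_1$ lies in the real form $\{\y:J\y=\bar\y\}$ of $\CC^n$. Nonempty open subsets of this space are Zariski dense, so it contains generic vectors $\y$ arbitrarily close to $\y_1$. For such $\y$ and real $\gamma$, reversibility makes $\y^\top A_h\y$ real. Thus $\y\y^\top$ and $\re(\y\y^\top)$ give the same equations at real $\gamma$. Again every box yields an isolated solution.
\end{proof}

\subsection{A Matching Construction}

We approximate $\Sigma^{-1}$ by a matrix that has degree about $n$ in only $k$ auxiliary variables, and polylogarithmic degree in $\gamma$. The auxiliary variables locate the conjugate pairs of roots, and they must themselves be rational in $\gamma$. For this we use Newman's theorem \cite{New}: for $d\ge4$, the function $|x|$ is approximated on $[-1,1]$ within $3e^{-\sqrt d}$ by a rational function of degree $O(d)$.

Call a continuous semialgebraic function on a compact box \emph{tame} if, for all small $\epsilon$, it is approximated within $\epsilon$ by a rational function of degree $(\log(1/\epsilon))^{O(1)}$ whose denominator has no zero on the box. Polynomials and $|x|$ are tame. Compositions of tame functions are tame as well. Indeed, the outer function is H\"older continuous by the \L ojasiewicz inequality \cite[Section 2.6]{BCR}, and the inner approximants can be shrunk slightly so that they take values in its box. The next lemma is only a tool, and combines Newman's theorem with Newton's iteration.

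\begin{lemma}\label{lem:tame}
Let $\rho_1\ge\dots\ge\rho_d$ be the real parts of the roots of a real monic polynomial of degree $d$. Each $\rho_j$ is a tame function of the coefficients on every compact box.
\end{lemma}

\begin{proof}
Constants here depend on the degree and the box. First let $g(t)=t^d+\sum_{j=1}^{d-1}c_jt^j$, where $c_0,\dots,c_{d-1}$ are nonnegative and bounded. We show that the root $t_*\ge0$ of $g(t)=c_0$ is tame. By H\"older continuity we may replace $c_0$ by $c_0+\epsilon$, so that $c\epsilon\le t_*\le C$. Let $s$ run over the powers of two in $[c\epsilon,2C]$, and put
\[
t_0=C'\sum_s s\,\frac{c_0^2\,g(s)^2}{(c_0+g(s))^4}.
\]
For $\lambda\ge1$ we have $\lambda g(t)\le g(\lambda t)\le\lambda^dg(t)$. So the fraction is at most $\min(s/t_*,t_*/s)^2$, and it is at least $c$ when $t_*\le s<2t_*$. For a suitable constant $C'$, this gives $t_*\le t_0\le Ct_*$.

For $t\ge t_*$ we have $g(t)-g(t_*)\ge(t-t_*)g'(t)/d$ and $tg''(t)\le dg'(t)$. A Newton step therefore replaces the relative error $e=t/t_*-1$ by a number between $0$ and $\min(1-1/d,de)\,e$. After $O(\log\log(1/\epsilon))$ steps, the error is below $\epsilon$. The initial degree is $O(\log(1/\epsilon))$, and each step multiplies it by a constant. So $t_*$ is tame.

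Next, let $\beta(p)$ be the largest real number that is a root of one of $p,p',\dots,p^{(d-1)}$, for $p$ monic. At $\beta'=\beta(p'/d)$, the Taylor coefficients $c_1,\dots,c_{d-1}$ of $p$ are nonnegative. Hence $\beta(p)=\beta'+t_*$ with $c_0=\max(-p(\beta'),0)$. By induction on the degree, $\beta$ is tame.

Finally, let $\zeta_1,\dots,\zeta_d$ be the given roots. Let $p_j$ be the monic polynomial with roots $\frac12(\sum_{i\in I}\zeta_i+\sum_{i\in I'}\zeta_i)$, where $I$ and $I'$ run over the $j$-element sets. Its coefficients are polynomials in the given ones. All its roots have real part at most $\rho_1+\dots+\rho_j$. This number is itself a root, obtained by taking $I'$ conjugate to $I$. By the Gauss--Lucas theorem it equals $\beta(p_j)$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $q\ge1$ and $n\ge C$, there is a reversible system with $\eff\ge1-1/n$ on $\M$ and $\deg^*\le n^k(\log n)^C$.
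\end{theorem}

\begin{proof}
Our matrices will be homogeneous of degree zero, so we normalize $\gamma_0=1$. Then $\sigma^2\ge4^{-q}$. A polynomial $p$ of degree less than $m$ is recovered from $(1-zw)p$ by multiplying by $\sum_{l<m}z^lw^l$ and truncating. So $\|p\|\le m\|(1-zw)p\|$ for $|z|\le1$. Applying this $q$ times gives $\Sigma\succeq c\kappa I$, where $\kappa=n^{-2q}$. Thus $F=f+\kappa$ satisfies
\begin{equation}\label{eq:F}
\Sigma\preceq T_n(F)\preceq C\Sigma .
\end{equation}

\emph{Step 1: locating the roots.} As a polynomial in $u=\cos\omega$, write $F(u)=F(0)\prod_{j=1}^q(1-v_ju)$. Its coefficients are bounded, and $F\ge\kappa$ on $[-1,1]$. So $|v_j|\le C/\kappa$, and every factor satisfies $|1-v_ju|\ge\theta:=c\kappa^q$ on $[-1,1]$.

Apply Lemma~\ref{lem:tame} to the monic polynomial with roots $\kappa v_j$. Its coefficients are bounded ratios of affine functions of $\gamma$. We obtain rational functions $x_1(\gamma),\dots,x_k(\gamma)$ of degree at most $(\log n)^C$, without poles on $\M$, such that $x_j(\gamma)$ is within $\theta/4$ of the $2j$th largest of $\re v_1,\dots,\re v_q$. The real part of a conjugate pair occurs at two consecutive places in this ordering, and one of them is even. So every nonreal $v$ satisfies $|\re v-x_j(\gamma)|\le\theta/4$ for some $j$.

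\emph{Step 2: reference spectra.} Treat $x=(x_1,\dots,x_k)$ as variables. List all products $g_1,\dots,g_H$ of a constant $s_0$ and at most $q$ factors of the forms
\[
1\pm u+s,\qquad(1-x_ju)^2+su^2,
\]
where $s_0$ and each $s$ are powers of two in $[n^{-C},n^C]$. Then $H\le(\log n)^C$. For real $x$, every $g_\nu$ is positive on $[-1,1]$, so $G_\nu=T_n(g_\nu)$ is positive definite.

At $x=x(\gamma)$, some $g_\nu$ satisfies $cg_\nu\le F\le g_\nu$. Indeed, a real $v$ has $|v|\le1-\theta$, and $1-vu\asymp1\pm u+s$ with $s\asymp1-|v|$. If $\im v>0$, take $j$ from Step 1 and put $v'=x_j+i\max(\im v,\theta/4)$. Then $|v-v'|\le\theta/2$, so
\[
|1-vu|^2\asymp|1-v'u|^2=(1-x_ju)^2+(\im v')^2u^2 .
\]
Rounding to powers of two and choosing $s_0\asymp F(0)$ gives the required $g_\nu$. By \eqref{eq:F}, it satisfies
\begin{equation}\label{eq:good}
cG_\nu\preceq\Sigma\preceq G_\nu .
\end{equation}

\emph{Step 3: an approximate inverse.} Let $L=\lceil C\log n\rceil$ and $\tau=1/(18Hn)$. Define
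\[
Q_\nu=\sum_{l=0}^{L-1}(I-G_\nu^{-1}\Sigma)^lG_\nu^{-1},\qquad r_\nu=\tr\big((I-G_\nu^{-1}\Sigma)^{2L}\big)=\|I-\Sigma^{1/2}Q_\nu\Sigma^{1/2}\|^2 .
\]
We combine these truncated Neumann series by inverse distance weighting, in the manner of Shepard \cite{She}:
\[
Q=\frac{\sum_\nu w_\nu Q_\nu}{\sum_\nu w_\nu},\qquad w_\nu=\frac1{\tau+r_\nu},\qquad A_h=Q\,\frac{\partial\Sigma}{\partial\gamma_h}\,Q .
\]
These matrices are symmetric and commute with $J$. Set $x=x(\gamma)$. The index in \eqref{eq:good} has $r_\nu\le n(1-c)^{2L}\le\tau$, so $\sum w_\nu\ge1/(2\tau)$. By convexity, $Z=\Sigma^{1/2}Q\Sigma^{1/2}$ satisfies
\[
\|I-Z\|^2\le\frac{\sum w_\nu r_\nu}{\sum w_\nu}\le2H\tau=\frac1{9n}.
\]
Now $\W=\{ZBZ:B\in\B\}$ and $\|ZBZ-B\|\le n^{-1/2}\|B\|$. Lemma~\ref{lem:proj} gives $\eff\ge1-1/n$.

\emph{Step 4: the degree.} Each $\det G_\nu$ has degree $O(n)$ in $x$ and does not involve $\gamma$. So $Q(x,\gamma)$ has numerators and a common denominator of degree $O(HLn)$ in $x$ and $O(HL)$ in $\gamma$. The denominator is positive for real $x$ and $\gamma\in\M$. Take for $\Delta$ a homogenized product of suitable powers of $\gamma_0$, the denominators of the $x_j(\gamma)$, and this denominator at $x=x(\gamma)$.

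Use $x\in\CC^k$ and $(\gamma_0,\gamma_1/\gamma_0,\dots,\gamma_q/\gamma_0)\in\CC^{q+1}$ as unknowns. Adjoin the equations $x_j=x_j(\gamma)$ to \eqref{eq:system} and clear denominators. Isolated solutions with $\Delta\ne0$ give isolated solutions of this square system. Its equations have degrees at most $d_1=n(\log n)^C$ and $d_2=(\log n)^C$ in the two groups of unknowns. By the multihomogeneous B\'ezout theorem \cite[Chapter 8]{SW}, it has at most $\binom{k+q+1}{k}d_1^kd_2^{q+1}$ isolated solutions.
\end{proof}

\subsection{Degrees Independent of the Sample Size}

Away from the unit circle, we can keep the main advantage of the pairwise likelihood: a degree that is bounded in $n$. By Theorem~\ref{thm:lower}\,ii), the power of $\delta$ below is optimal for $q\ge2$ and $\varepsilon\le\varepsilon_q$.

\begin{corollary}
Let $0<\varepsilon<1$, $\delta\le1/2$ and $n\ge C/\varepsilon$. Some system has $\eff\ge1-\varepsilon$ on $\M_\delta$ and $\deg^*\le C_\varepsilon\delta^{-k}(\log(1/\delta))^C$.
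\end{corollary}

\begin{proof}
Let $n'=\lceil C/(\varepsilon\delta)\rceil$. If $n\le3(n'+q)/\varepsilon$, apply Theorem~\ref{thm:upper}. Otherwise choose $R=\lfloor(n+q)/(n'+q)\rfloor$ blocks of length $n'$, separated by gaps of $q$ observations, and add up the equations of Theorem~\ref{thm:upper} over the blocks. The result is the system of length $n'$ evaluated at the mean of $R$ diagonal blocks of $S$, so it has the same pooled degree. The blocks are independent and identically distributed, so the Godambe information is multiplied by $R$. Lemma~\ref{lem:toep}, applied at both lengths, gives
\[
\eff\ge\Big(1-\frac1{n'}\Big)\frac{R\,(n'+q-C/\delta)}{n+q}\ge1-\varepsilon.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} establishes the exponent and is not intended as a practical method. We do not know whether a composite likelihood can attain its bound. For $q\ge3$, we also do not know whether Theorem~\ref{thm:lower} holds for every fixed positive efficiency.
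\end{remark}

\end{document}
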